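# What do path-sampling bounds measure? Exact asymptotics in instrumental variable models with a continuous treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path sampling bounds causal effects in instrumental variable models by drawing $l$ response paths at random and reweighting them to fit the data. With a continuous treatment, it has produced informative bounds under no stated shape restriction other than continuity. This article asks where that information comes from, and answers the question exactly for diffusion sampling laws. For every smooth positive observable density, the sharp bounds under continuity are trivial, while the sampled bounds lie at distance $(\Gamma+o(1))/\sqrt{2\log l}$ inside them. The constant $\Gamma$ is the classical envelope formula for discrete treatments, with the supremum over the instrument replaced by an $L^2$-norm. It is proportional to the volatility with which the researcher samples the first stage, does not depend on the volatility of the second stage, and stays positive for an irrelevant instrument. The result requires the squared error of fit to be $o((\log l)^{-3})$, and this exponent is sharp.

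## 1 Introduction

Since Balke and Pearl (1997), bounds in instrumental variable models have been computed by optimizing over distributions of response types. With a continuous treatment, a response type is a pair of paths and the linear program is infinite dimensional. Gunsilius (2019) approximates it by drawing $l$ paths from a sampling law $P_0$ and optimizing over their weights. He obtains informative bounds on household expenditures while assuming only that the paths are continuous. Kilbertus, Kusner, and Silva (2020) take from this that meaningful bounds are available once the structural equations have finitely many discontinuities.

The issue is that a finite sample of paths is itself a restriction on the model. Existing guarantees of order $l^{-1/2}$ compare the sampled program with a population program in which the density with respect to $P_0$ is bounded by a fixed constant. They do not say how much of the reported information is due to that restriction.

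This article computes it. We take $P_0$ to be a diffusion law, one of the choices suggested in Gunsilius (2019). Let $p(y,x|z)$ be the observable density and $\sigma$ the volatility of the sampled first stage. The sharp lower bound on a counterfactual probability $P(Y_x\in A)$ turns out to be zero, whereas the sampled lower bound is
$$
\frac{1+o_P(1)}{\sqrt{2\log l}}\int_A\Big(\int_0^1\sigma(x,z)^2\,p(y,x|z)^2\,dz\Big)^{1/2}dy .
$$
Theorem 1 gives the corresponding limit for both bounds on average treatment effects and on other contrasts between finitely many doses. Halving the distance to the sharp bound requires raising the number of paths to the fourth power. The sampled bounds can therefore look stable while they are far from their limit.

The main mathematical contribution is a least favorable model. It reproduces the observable density exactly, attains the constant, and is just close enough to $P_0$ to be imitated by $l$ draws.

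Section 2 presents the setting and the idea informally, with two examples. Section 3 states the results and relates them to earlier work. Section 4 treats versions of the method used in practice, and Section 5 concludes. All proofs are in the appendix.

## 2 Intuitive setup and examples

### 2.1 The model and the sampled programs

The model is
$$
Y=h(X,W),\qquad X=g(Z,W),\qquad Z\perp\!\!\!\perp W, \tag{1}
$$
where $Y,X,Z$ take values in $[0,1]$, and $g$ and $h$ are continuous in their first arguments. We identify a realization $w$ of $W$ with its two paths $Y_x=h(x,w)$ and $X_z=g(z,w)$. A model is then a probability measure $P$ on $\mathcal W=C([0,1],[0,1])^2$.

Let $F(y,x|z)$ be the observable distribution function, and let $T_z(w)\in L^2([0,1]^2)$ be the function $(y,x)\mapsto 1\{Y_{X_z}\le y,\ X_z\le x\}$. The error of fit of $P$ is
$$
D(P)=\sup_{z\in[0,1]}\big\|E_PT_z-F(\cdot,\cdot|z)\big\|^2_{L^2([0,1]^2)} .
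$$
All results and proofs remain valid if the supremum is replaced by an integral over $z$.

The effect of interest is $E_Pf$ for a function $f$ on $\mathcal W$. Given independent draws $w_1,\dots,w_l$ from $P_0$ and a tolerance $\varepsilon_l\ge0$, the sampled programs are
$$
\min/\max\ E_Pf\qquad\text{s.t.}\qquad P(\{w_1,\dots,w_l\})=1,\quad D(P)\le\varepsilon_l . \tag{2}
$$
Their values are $V_{*,l}$ and $V_l^*$, set to $+\infty$ and $-\infty$ if the constraints cannot be met. The distribution $F$ is treated as known, so the only randomness comes from the paths. Throughout, $L=\sqrt{2\log l}$.

### 2.2 Outline of the argument

This subsection is heuristic. With a discrete treatment, an individual contributes at most probability one to the dose $x$ at each value of the instrument. The density $\nu$ of $Y_x$ therefore satisfies the envelope inequality $\nu(y)\ge\sup_zp(y,x|z)$ (Manski 1990; Kitagawa 2021).

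With a continuous treatment, an individual's contribution is the rate $r(z)$ at which her path $X_z$ accumulates occupation density, or local time, at $x$. The data reveal only the product
$$
\nu(y)\,E[r(z)\mid Y_x=y]=p(y,x|z).
$$
Continuity puts no limit on $r$. An arbitrarily small minority that lingers near $x$ can account for everything observed there.

A sample of paths does put a limit on $r$. A diffusion with volatility $\sigma$ produces a large profile $r$ with probability about $\exp(-\frac12\int\sigma^2r^2dz)$. The profiles available among $l$ draws thus fill the ellipsoid $\|\sigma r\|_{L^2}\le L$. This suggests $\nu(y)\ge e_x(y)/L$, where
$$
e_x(y)=\Big(\int_0^1\sigma(x,z)^2\,p(y,x|z)^2\,dz\Big)^{1/2}. \tag{3}
$$

To attain this bound, the minority must stay within about $1/L$ of the dose. Everyone else must move their outcome to an extreme value inside the same window. That move has log-probability of order $-L$, which is negligible next to $\log l=L^2/2$. This is why the sampling law of the second stage drops out.

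### 2.3 Examples

The following statements are special cases of Theorem 1 and hold up to errors $o_P(1/L)$.

**Example 1: Counterfactual probabilities.** Let $A=[0,y^*]$ with $0<y^*<1$. The sampled bounds on $P(Y_x\in A)$ are
$$
\Big[\frac1L\int_Ae_x(y)\,dy,\ \ 1-\frac1L\int_{A^c}e_x(y)\,dy\Big].
$$
For constant $\sigma$, these are the envelope bounds for a treatment binned at width $\sigma/L$, with the $L^2$-norm in $z$ in place of the supremum. For a million paths, $L$ is about $5.3$. For a billion it is about $6.4$.

**Example 2: An irrelevant instrument.** Let $\sigma$ be constant, let $Z$ be independent of $(Y,X)$, and let $X$ be uniform. Write $\Delta=E[Y|X=x_2]-E[Y|X=x_1]$ for the confounded regression contrast. The sampled bounds on $E[Y_{x_2}-Y_{x_1}]$ are
$$
\frac\sigma L\,\Delta+\Big(1-\frac\sigma L\Big)[-1,1].
$$
The method behaves as if the treatment had been randomized for a fraction $\sigma/L$ of the population. That fraction is chosen entirely by the researcher.

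## 3 The formal results

### 3.1 Assumptions

**Assumption 1 (Observable density).** The density $p(y,x|z)$ is strictly positive and $C^\infty$ on $[0,1]^3$.

**Assumption 2 (Objective function).** $f(w)=\sum_{j=1}^Jf_j(Y_{x_j})$ for distinct doses $x_j\in(0,1)$. Each $f_j$ is either Lipschitz or a step function with finitely many steps, all of positive length.

This covers average treatment effects and differences of counterfactual distribution functions. The trivial bounds are $\underline f=\sum_j\min f_j$ and $\overline f=\sum_j\max f_j$.

For a smooth positive function $\sigma$ on $[0,1]^2$, let $R_\sigma$ be the law of the diffusion $d\xi_t=\sigma(\xi_t,t)\,dB_t$, $t\in[0,1]$, reflected at $0$ and $1$ and started from the uniform distribution.

**Assumption 3 (Sampling law).** Let $R$ be the law under which $(Y_x)\sim R_\varsigma$ and $(X_z)\sim R_\sigma$ are independent, for smooth positive $\varsigma$ and $\sigma$. The law $P_0$ is equivalent to $R$, and both $dP_0/dR$ and $dR/dP_0$ have finite moments of all orders under $R$.

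By Girsanov's theorem, this allows bounded drifts in both stages. The first-stage drift may depend on the whole second-stage path, so the sampled individuals may be confounded.

### 3.2 The limit of the sampled bounds

With $e_x$ as in (3), define
$$
\Gamma_*=\sum_{j=1}^J\int_0^1(f_j-\min f_j)\,e_{x_j}\,dy,\qquad \Gamma^*=\sum_{j=1}^J\int_0^1(\max f_j-f_j)\,e_{x_j}\,dy .
$$

**Theorem 1 (Exact asymptotics of path sampling).** *Let Assumptions 1–3 hold and let $\varepsilon_l(\log l)^3\to0$.*

*(i) For every $\eta>0$, with probability tending to one,*
$$
V_{*,l}\ge\underline f+\frac{\Gamma_*-\eta}{\sqrt{2\log l}},\qquad V^*_l\le\overline f-\frac{\Gamma^*-\eta}{\sqrt{2\log l}} .
$$

*(ii) If also $\log(1/\varepsilon_l)=o(\log l)$, then (2) is feasible with probability tending to one, and in probability*
$$
\sqrt{2\log l}\,\big(V_{*,l}-\underline f\big)\to\Gamma_*,\qquad\sqrt{2\log l}\,\big(\overline f-V_l^*\big)\to\Gamma^* .
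$$

For instance, part (ii) applies to $\varepsilon_l=(\log l)^{-s}$ for every $s>3$. The theorem rests on two propositions, which we state for the minimization. The first limits what any reweighting of typical paths can do.

**Proposition 1 (Restriction imposed by sampling).** *Under Assumptions 1–3, for every $\eta>0$ there are $\gamma,C>0$ with the following property. For all large $l$ there is a product set $\mathcal G_l=\mathcal G_l^Y\times\mathcal G_l^X$ with $P_0(\mathcal G_l^c)\le l^{-1-\gamma}$, such that every probability measure $P$ on $\mathcal G_l$ satisfies*
$$
L\,(E_Pf-\underline f)\ge\Gamma_*-\eta-C\sqrt{(\log l)^3D(P)} .
$$

The second shows that this restriction determines the bound. Call a sequence of laws $Q_l\ll P_0$ *reachable* if, for some $\gamma>0$ and all large $l$,
$$
Q_l(A)\le l^{1-\gamma}P_0(A)+l^{-\gamma}\qquad\text{for all Borel sets }A\subset\mathcal W. \tag{4}
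$$

**Proposition 2 (Least favorable model).** *Under Assumptions 1–3, for every $\eta>0$ there is a reachable sequence $Q_l$ such that, for all large $l$, $D(Q_l)=0$ and $L\,(E_{Q_l}f-\underline f)\le\Gamma_*+\eta$.*

The fit in Proposition 2 is exact, so it also solves the population problem.

**Corollary 1 (Continuity does not identify).** *Under Assumptions 1 and 2, every value in $(\underline f,\overline f)$ equals $E_Pf$ for some model (1) that generates $p$. Its paths can be taken Hölder continuous of every order below $1/2$.*

**Comparison with earlier results.** The closest results are Theorem 1 of Gunsilius (2019) and the analysis of linear programs with sampled columns by Akchen and Mišić (2020). The latter bound the optimality gap by a term of order $C/\sqrt l$ plus the gap of a program in which the density with respect to the sampling law is at most $C$. Their general bound leaves this second gap unevaluated. Proposition 4(iv) below evaluates it for the present problem and shows that it is the leading term.

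Hayakawa, Lyons, and Oberhauser (2021) determine how many draws are needed for a random convex hull to contain a given point, in terms of its Tukey depth and up to a factor proportional to the dimension. Here the dimension is infinite, and finding the relevant rare event is the main task. The scale $\sqrt{2\log l}$ is familiar from Gaussian samples (Goodman 1988). The principle behind (4), that $l$ draws can imitate a law whose log-likelihood ratio stays below $\log l$, is that of Chatterjee and Diaconis (2018). We know of no earlier result giving the rate, or the constant, at which sampled causal bounds approach the sharp bounds on a path space.

On the identification side, Gunsilius (2018) shows that the unrestricted model can generate any observable law with a nonatomic treatment, using discontinuous first stages. Tan, Blanchet, and Syrgkanis (2024) give an example in which models that fit the data approximately have very different effects unless Lipschitz constants are controlled. Corollary 1 has continuous paths and an exact fit, and holds for every smooth positive density.

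### 3.3 The role of the tolerance

The exponent $3$ in Theorem 1 cannot be lowered.

**Proposition 3 (Critical tolerance).** *Let Assumptions 1–3 hold, let all $f_j$ be step functions, and let $\varepsilon_l=(\log l)^{-s}$ with $0<s<3$. Then $L(V_{*,l}-\underline f)\to0$ and $L(\overline f-V_l^*)\to0$ in probability.*

With a looser tolerance, the program can use narrow spikes of the outcome path at the doses, and the constraint does not detect them.

## 4 Consequences for practical implementation

Implementations of (2) recombine paths, truncate them in a basis, or replace the constraint by a penalty. The limit survives these changes.

**Proposition 4 (Variants of the programs).** *Under the conditions of Theorem 1(ii), its two limits also hold for the values of each of the following programs.*

1. *Program (2) over all $l^2$ combinations of a sampled first stage with a sampled second stage.*
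2. *Program (2) with every path replaced by its interpolant in the hat-function basis of mesh $2^{-\kappa_l}$, provided the doses are dyadic rationals and $2^{-\kappa_l/9}(\log l)^{4/3}=o(\varepsilon_l)$.*
3. *The programs $\min\{E_Pf+\lambda_lD(P)\}$ and $\max\{E_Pf-\lambda_lD(P)\}$ over laws on the sample, provided $\lambda_l/(\log l)^{5/2}\to\infty$ and $\log\lambda_l=o(\log l)$.*
4. *The population programs over all $P$ with $dP/dP_0\le l$ and $D(P)\le\varepsilon_l$.*

We refer to these as (i)–(iv). Discarding paths between iterations does not avoid Theorem 1(i), which applies to every reweighting of all $l$ paths drawn so far.

For small $\delta$, coming within $\delta$ of the sharp lower bound requires $\log l\sim\Gamma_*^2/(2\delta^2)$. For an average treatment effect with $p\equiv1$ and $\sigma\equiv1$ we have $\Gamma_*=1$. At $\delta=0.1$ the leading term then gives $l=e^{50}$, or about $5\cdot10^{21}$ paths.

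Theorem 1 also suggests a diagnostic. Doubling the number of paths hardly moves the leading term, while halving the first-stage volatility halves it. Varying the first-stage sampling law is thus a more revealing check than watching the solution path settle.

## 5 Conclusion

For diffusion sampling laws and smooth positive data, path-sampling bounds measure how long the sampled first stages can linger at the doses of interest. Their distance from the trivial bounds is an explicit $L^2$-envelope of the data divided by $\sqrt{2\log l}$. Informative population bounds need restrictions beyond continuity, such as the finite bases of Kilbertus, Kusner, and Silva (2020) and Padh et al. (2023), or the Lipschitz restrictions used by Tan, Blanchet, and Syrgkanis (2024) and Costa and Gunsilius (2026).

The results are asymptotic. The application in Gunsilius (2019) uses a fixed grid, a finite basis, and a fixed penalty, so Theorem 1 does not predict the numbers reported there. The limits for smooth Gaussian or Lévy sampling laws, and for objectives that average over a continuum of doses, remain open.

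## A Proofs

### A.1 Conventions

Replacing $f$ by $-f$ exchanges the two programs, so we treat only the minimization. We normalize $\min f_j=0$ and take $\eta\in(0,1)$. All statements are for sufficiently large $l$.

The symbol $C_0$ denotes constants depending only on $f,p,\sigma$. The symbols $c,C$ denote positive constants that may also depend on auxiliary parameters, but never on $l$ or on the variables involved. We write $A\asymp A'$ for $cA'\le A\le CA'$. By Assumption 2, there are points $y_j$ with $f_j(y)\le C_0|y-y_j|$ for all $y$.

For a continuous martingale $M$ started at zero, we use the exponential inequality
$$
P\big(\textstyle\sup_{t\le1}M_t>s,\ \langle M\rangle_1\le v\big)\le e^{-s^2/(2v)} . \tag{5}
$$

The oscillation of a reflected driftless diffusion over an interval is at most that of its martingale part. Indeed, if $s<t$ and $\xi_t>\xi_s$, the path receives no upward push between its last visit to the level $\xi_s$ and time $t$. The other case is symmetric.

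The martingale part is a Brownian motion run on a clock of bounded speed, so its $1/3$-Hölder constant has Gaussian tails. Let $\mathcal H_l$ be the set on which both paths have $1/3$-Hölder constant at most $\log l$. Assumption 3 and the Cauchy–Schwarz inequality give $P_0(\mathcal H_l^c)\le l^{-2}$. On $\mathcal H_l$,
$$
\|T_z-T_{z'}\|^2\le|X_z-X_{z'}|+|Y_{X_z}-Y_{X_{z'}}|\le2(\log l)^{4/3}|z-z'|^{1/9}. \tag{6}
$$

### A.2 Proof of Proposition 1

It suffices to treat one dose $x_j$, since the sets can be intersected and the inequalities added. Write $e=e_{x_j}$ and $\sigma_0(z)=\sigma(x_j,z)$, and put $\varphi(y,z)=\sigma_0(z)^2p(y,x_j|z)/e(y)$. Then
$$
\int\varphi(y,z)\,p(y,x_j|z)\,dz=e(y),\qquad\int\varphi(y,z)^2\sigma_0(z)^{-2}dz=1 . \tag{7}
$$

The function $f_j$ is bounded and almost everywhere continuous, and $\varphi$ is positive and continuous. We can therefore choose $\omega>0$ and a nonnegative $\tilde f\in C_c^\infty((0,1))$ such that

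- $\int\tilde fe\ge\int f_je-\eta$;
- $\tilde f(y')\le f_j(y)$ whenever $|y-y'|\le\omega$;
- $\varphi(y',z)\le(1+\eta)\varphi(y,z)$ whenever $|y-y'|\le2\omega$.

Let $K$ be a smooth probability density supported in $[-1,1]$. Put $d=d_0/\log l$ and $K_d(x)=d^{-1}K((x-x_j)/d)$.

*Part 1: Typical paths.* Let $\mathcal G_l^Y$ be the set on which $|Y_x-Y_{x_j}|\le\omega$ for all $|x-x_j|\le d$. By (5), its complement has $R$-probability at most $2e^{-c\omega^2/d}$. We fix $d_0$ so small that this is at most $l^{-2}$.

Let $\mathcal G_l^X$ be the set on which
$$
\int_0^1\varphi(y,z)K_d(X_z)\,dz\le(1+\eta)^3L \tag{8}
$$
for all $y$ in a fixed finite $\omega$-net of $[0,1]$. We bound its probability by a smoothed form of Tanaka's formula.

Choose $\zeta\in C_c^\infty((0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ near $x_j$, such that $(1+\eta)^{-1}\le\sigma^2/\sigma_0^2\le1+\eta$ on its support. Define $U$ by $U(0)=0$ and $U'(x)=\zeta(x)\big(2\int_0^xK_d-1\big)$. Then $|U'|\le\zeta$ and $|U''-2K_d|\le C$.

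Apply Itô's formula to $\varphi(y,z)\sigma_0(z)^{-2}U(X_z)$. The reflection terms vanish because $U'(0)=U'(1)=0$, and we obtain
$$
\frac1{1+\eta}\int_0^1\varphi(y,z)K_d(X_z)\,dz\le C-\int_0^1\frac{\varphi(y,z)}{\sigma_0(z)^2}\,U'(X_z)\,\sigma(X_z,z)\,dB_z .
$$
By (7), the stochastic integral has quadratic variation at most $1+\eta$. By (5), the right side exceeds $C+(1+\eta)L$ with $R$-probability at most $l^{-1-\eta}$. Hence $R(\mathcal G_l^c)\le Cl^{-1-\eta}$. Hölder's inequality and Assumption 3 give $P_0(\mathcal G_l^c)\le l^{-1-\eta/2}$.

*Part 2: Testing the constraint.* Let $\Phi(y,x,z)=\tilde f(y)\varphi(y,z)K_d(x)$. On $\mathcal G_l$, use (8) at a net point within $\omega$ of $Y_{x_j}$. This gives
$$
\int_0^1\Phi(Y_{X_z},X_z,z)\,dz\le(1+\eta)^4L\,f_j(Y_{x_j}).
$$
Since $\Phi(\cdot,\cdot,z)$ has compact support in $(0,1)^2$, we have $\Phi(Y_{X_z},X_z,z)=\langle\partial_y\partial_x\Phi,T_z\rangle$. Also $\|\partial_y\partial_x\Phi\|_{L^2}\le Cd^{-3/2}$. Taking expectations,
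$$
(1+\eta)^4L\,E_Pf_j(Y_{x_j})\ge\iiint\Phi\,p\,dy\,dx\,dz-Cd^{-3/2}\sqrt{D(P)} .
$$
By (7), the triple integral tends to $\int\tilde fe\ge\int f_je-\eta$. Since $\eta$ is arbitrary, the proposition follows. ∎

### A.3 Proof of Proposition 2

The proof requires four lemmas. The first realizes a given flow of marginal densities by a diffusion. Parts (i) and (ii) are the reflected version of a construction of Nelson (1966); see also Carlen (1984).

**Lemma 1.** *Let $\rho\in C^3([0,1]^2)$ be positive with $\int\rho(\xi,t)\,d\xi=1$ for all $t$, and put*
$$
b=\frac1{\sigma\rho}\Big\{\frac12\partial_\xi(\sigma^2\rho)-\int_0^\xi\partial_t\rho\Big\}. \tag{9}
$$
*Let $Q_\rho$ be the law of the reflected diffusion with drift $\sigma b$, volatility $\sigma$, and initial density $\rho(\cdot,0)$. Define its energy by $\mathcal E=\int_0^1b(\xi_t,t)^2dt$.*

*(i) Under $Q_\rho$, the variable $\xi_t$ has density $\rho(\cdot,t)$.*

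*(ii) $\log(dQ_\rho/dR_\sigma)=\log\rho(\xi_0,0)+M_1+\mathcal E/2$, where $M$ is a continuous $Q_\rho$-martingale started at zero with $\langle M\rangle_1=\mathcal E$.*

*(iii) Suppose that $\int b^2\phi^2\rho\,d\xi\le K_1\int\sigma^2\phi'^2\rho\,d\xi+K_0\int\phi^2\rho\,d\xi$ for all $t$ and all $\phi\in C^1([0,1])$. Then $Q_\rho(\mathcal E>K_0+s)\le e^{-s/(2K_1)}$.*

*Proof.* Part (ii) is Girsanov's theorem. Let $\mathcal A=\partial_t+\frac12\sigma^2\partial_\xi^2+\sigma b\,\partial_\xi$. If $v$ is $C^{2,1}$ and $\partial_\xi v=0$ at $\xi\in\{0,1\}$, two integrations by parts give
$$
\frac d{dt}\int v\rho\,d\xi=\int(\mathcal Av)\rho\,d\xi . \tag{10}
$$
A uniformly parabolic Neumann problem with Hölder coefficients has a classical solution for smooth terminal data with zero normal derivative (Ladyzhenskaya et al. 1968, Theorem IV.5.3).

For (i), solve $\mathcal Av=0$ with $v(\cdot,t)=\phi\in C_c^\infty((0,1))$. Itô's formula and (10) give $E\phi(\xi_t)=\int v(\cdot,0)\rho(\cdot,0)=\int\phi\,\rho(\cdot,t)$.

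For (iii), solve $\mathcal Av+b^2v/(2K_1)=0$ with $v(\cdot,1)=1$. Then $\mathcal A(v^2)=\sigma^2(\partial_\xi v)^2-b^2v^2/K_1$. By (10) and the hypothesis,
$$
\frac d{dt}\int v^2\rho\ge-\frac{K_0}{K_1}\int v^2\rho ,
$$
so $\int v(\cdot,0)^2\rho(\cdot,0)\le e^{K_0/K_1}$. The Feynman–Kac formula and the Cauchy–Schwarz inequality yield $Ee^{\mathcal E/(2K_1)}\le e^{K_0/(2K_1)}$. Markov's inequality completes the proof. ∎

A *type* is a pair of such flows, $q(y,x)$ and $\rho(x,z)$. Its law is $Q_q\otimes Q_\rho$, formed with the volatilities $\varsigma$ and $\sigma$, and its energies are $\mathcal E_Y$ and $\mathcal E_X$. Under this law, $Y_x$ has density $q(\cdot,x)$ and $(Y_{X_z},X_z)$ has density $q(y,x)\rho(x,z)$.

**Lemma 2.** *Let each $Q_l$ be a mixture of laws of types. Suppose that for some $\gamma\in(0,1)$, uniformly over these types,*

- *the initial densities are at most $CL$;*
- *$\mathcal E_Y$ is bounded by a deterministic quantity $o(L^2)$;*
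- *$Q_\rho(\mathcal E_X>(1-\gamma)L^2)\le l^{-\gamma}$.*

*Then $Q_l$ is reachable.*

*Proof.* Fix a type. By (5), outside an event of probability $O(l^{-c})$, the total energy is at most $(1-\gamma/2)L^2$ and both martingales in Lemma 1(ii) are at most $\gamma L^2/20$. The log-likelihood ratio with respect to $R$ is then at most $(1-\gamma/4)\log l$.

Every type therefore satisfies (4) with $R$ in place of $P_0$ and a common exponent $\gamma_1>0$. So does the mixture. Finally, Markov's inequality and Assumption 3 give $R(A)\le l^{\gamma_1/2}P_0(A)+l^{-2}$ for all $A$. ∎

Within a type, the law of $Y$ given $X=x$ and $Z=z$ cannot depend on $z$. The next two lemmas write an arbitrary $p$ as a mixture of such densities. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $du$. Let $\|\cdot\|_2$ be the norm of $L^2(dz)$.

**Lemma 3.** *There are positive $C^6$ functions $a(u,x,z)$ and $k(y,u)$, with $u\in\mathbb T$ and $\int_0^1k(y,u)\,dy=1$, such that*
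$$
p(y,x|z)=\int a(u,x,z)k(y,u)\,du,\qquad\int\|\sigma(x,\cdot)a(u,x,\cdot)\|_2\,k(y,u)\,du\le e_x(y)+\eta .
$$

*Proof.* Extend $p$ to a smooth positive function of $y\in\mathbb T$. Let $K_s(y)=\sum_{n\in\mathbb Z}(1+s^2n^2)^{-4}e^{iny}$. This is the density on $\mathbb T$ of a sum of four independent Laplace variables of scale $s$. It is positive and $C^6$.

Put $a_s=(1-s^2\partial_y^2)^4p$, so that $p=K_s*a_s$. As $s\to0$, we have $a_s\to p$ and $K_s*\|\sigma a_s\|_2\to e_x$ uniformly. For small $s$, set $Z_s(u)=\int_0^1K_s(y-u)\,dy$, and take $k(y,u)=K_s(y-u)/Z_s(u)$ and $a=Z_sa_s$. ∎

Fix smooth probability densities $\psi_1$ and $\psi_2$, supported in $[3/4,1]$ and $[0,1/4]$ respectively, whose supports contain no dose.

**Lemma 4.** *Let $n=n_l(u,x,z)$ be positive, $C^3$, and bounded uniformly in $l$. Suppose that $n\to1$ uniformly for $x$ bounded away from the doses, and that $m=\iint an\,du\,dx$ does not depend on $z$. Then there are a random smooth map $\Theta:[0,1]\to\mathbb T$ with $|\Theta'|\le C$ and a random flow of probability densities*
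$$
\rho_\Theta(x,z)=m^{-1}\big\{(an)(\Theta(x),x,z)-\Delta_1(z)\psi_1(x)-\Delta_2(z)\psi_2(x)\big\}
$$
*with $\rho_\Theta\asymp n(\Theta(x),x,z)$, $|\Delta_i|\le C$, and $|\Delta_i'|\le\sup|\partial_z(an)|$, such that for every bounded measurable $\phi$*
$$
E\big[m\,\rho_\Theta(x,z)\,\phi(\Theta(x))\big]=\int(an)(u,x,z)\,\phi(u)\,du . \tag{11}
$$

*Proof.* Let $U_0,U_1,U_2$ be independent and uniform on $[0,2\pi)$. Let $\chi_1$ and $\chi_2$ be smooth functions that rise from $0$ to $1$ on $[1/4,1/2]$ and $[1/2,3/4]$ respectively, and are constant elsewhere. Put
$$
\Theta(x)=Nx+U_0+\chi_1(x)U_1+\chi_2(x)U_2\pmod{2\pi}.
$$
Each $\Theta(x)$ is uniform. The restriction of $\Theta$ to $[0,1/2]$ is independent of its restriction to $[3/4,1]$. The same holds for $[1/2,1]$ and $[0,1/4]$.

Let $\Delta_1(z)$ and $\Delta_2(z)$ be the integrals of $(an)(\Theta(x),x,z)-\int(an)(u,x,z)\,du$ over $x\in[0,1/2]$ and $x\in[1/2,1]$. Then $\rho_\Theta(\cdot,z)$ integrates to one. Each $\Delta_i(z)$ has mean zero and is independent of $\Theta(x)$ wherever $\psi_i(x)\ne0$. This proves (11). The bounds on $\Delta_i$ and $\Delta_i'$ are immediate.

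For positivity, let $\Pi$ be a periodic primitive in $u$ of $a-\int a\,du$. Then
$$
\frac d{dx}\Pi(\Theta(x),x,z)=N\Big(a(\Theta(x),x,z)-\int a\,du\Big)+O(1),
$$
uniformly in $N$. Hence $|\Delta_i|\le C/N+o(1)$ as $l\to\infty$, with $C$ independent of $N$. Fix $N$ so large that $|\Delta_i|\psi_i\le\frac14\min a$. Since $n\ge\frac12$ on the supports of the $\psi_i$, we get $\rho_\Theta\asymp n$. ∎

*Proof of Proposition 2.* We split the population into $J$ minorities, one lingering at each dose, and a majority.

*Part 1: The minority shares.* Take $a$ and $k$ from Lemma 3. Let $\delta\in(0,1/4)$ be a small parameter. We write $C_1$ for constants that may depend on $\eta$ but not on $\delta$ or $l$.

Let $q_j$ be the probability density on $[0,1]$ proportional to $\operatorname{sech}(L(y-y_j)/\eta)$. Then
$$
q_j\le CL,\qquad|q_j'|\le CLq_j,\qquad\int f_jq_j\le C_0\eta/L . \tag{12}
$$
Put $\tau=L^{-3}$ and $r=r_0/L$, where $r_0>0$ is so small that $rq_j\le k/8$ everywhere. Write $t_j=L(x-x_j)$, and call $I_j=\{x:|t_j|\le\delta\}$ the $j$th window. Choose the following smooth functions.

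- $H(t)=\delta t^{12}/(1+t^{12})$.
- $G$ vanishes on $[-\delta,\delta]$, and satisfies $|G'|\le1$ and $(|t|-2\delta)_+\le G(t)\le|t|$.
- $\beta$ takes values in $[0,1]$, is supported in $[-\delta,\delta]$, and equals one on $[-\delta/2,\delta/2]$. We write $\beta_j=\beta(t_j)$.
- $\psi_0$ is a probability density supported in $[1,2]$.
- The $\zeta_j(x)$ take values in $[0,1]$, have disjoint supports, and $\zeta_j=1$ near $x_j$.

Put $m_j(u)=(1+\eta)\|\sigma(x_j,\cdot)a(u,x_j,\cdot)\|_2$ and $\theta_j(u,z)=a(u,x_j,z)/m_j(u)$. Then $1/C_1\le\theta_j\le C_1$ and
$$
\|\sigma(x_j,\cdot)\theta_j(u,\cdot)\|_2=(1+\eta)^{-1}. \tag{13}
$$
Define functions of $(u,x,z)$ by
$$
g_j=\zeta_j(x)\,e^{-\tau-H(t_j)-2\theta_jG(t_j)}+c_j(u,z)\,\psi_0(t_j),\qquad n_j=g_j-r\beta_j+\tau^2,
$$
where $c_j(u,z)$ is determined by the linear equation
$$
L\int_0^1a\,n_j\,dx=m_j(u). \tag{14}
$$

Substituting $x=x_j+t/L$ in (14) shows that the first derivatives of $c_j$ are bounded uniformly in $l$. It also shows that $c_j\to1/\theta_j-\int_{\mathbb R}e^{-H-2\theta_jG}dt$ uniformly. The last integral lies between $e^{-\delta}/\theta_j$ and $4\delta+1/\theta_j$, so $|c_j|\le C_1\delta$.

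For $t_j\in[1,2]$, the exponential in $g_j$ stays in a compact subset of $(0,1)$ that does not depend on $\delta$. The term $c_j\psi_0$ is therefore a small perturbation. For small $\delta$ we obtain
$$
g_j=e^{-\tau-H(t_j)}\ge\tfrac12\ \text{ on }I_j,\qquad0\le g_j\le1-c\ \text{ off }I_j, \tag{15}
$$
$$
n_j\ge c\big(e^{-2\theta_j|t_j|}+\tau^2\big),\qquad g_j+|\partial_un_j|+|\partial_zn_j|\le C(1+|t_j|)e^{-2\theta_j|t_j|}, \tag{16}
$$
$$
|\partial_xn_j|\le L(2\theta_j+C_1\delta)\,n_j,\qquad|\partial_xn_j|\le CLe^{-c|t_j|}. \tag{17}
$$
Here we used $|H'|\le12\delta$ and $|\partial_x(r\beta_j)|\le C$. We also used that, where $\zeta_j<1$, the exponential is $O(e^{-cL})=o(\tau^2)$.

*Part 2: The types and the exact fit.* Let $\tilde k=k+(1-\eta)\sum_i\beta_i(q_i-k)$. Put
$$
S_j=g_jk-r\beta_jq_j+\tau^2\tilde k\quad(j\ge1),\qquad S_0=k-\sum_{j\ge1}S_j,\qquad n_0=1-\sum_{j\ge1}n_j .
$$
Then $\int S_j\,dy=n_j$ for all $j\ge0$. Off the windows, $S_j=n_jk$, which is positive by (15). On the window $I_i$ we have $S_j=A_1k+A_2q_i$. With $\tilde\beta=(1-\eta)\beta_i$, the coefficients are:

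| Group | $A_1$ | $A_2$ |
|---|---|---|
| $j=i$ | $g_i+\tau^2(1-\tilde\beta)$ | $-r\beta_i+\tau^2\tilde\beta$ |
| $j\notin\{0,i\}$ | $\tau^2(1-\tilde\beta)$ | $\tau^2\tilde\beta$ |
| $j=0$ | $1-g_i-J\tau^2(1-\tilde\beta)$ | $r\beta_i-J\tau^2\tilde\beta$ |

By (15), these coefficients depend on $x$ alone. In the first row, $|A_2|q_i\le A_1k/2$, and hence $|A_2|\le A_1/2$. In the other rows, $A_1>0$ and $A_2\ge0$. In the last row, $A_1\asymp\tau+t_i^{12}$.

It follows that $k_j(y,x,u)=S_j/n_j$ is a positive probability density in $y$ that *does not depend on $z$*. Let $Q_l$ be the mixture of the following types.

- **Minority types**, indexed by $j\ge1$ and $u\in\mathbb T$. They have $q=k_j(\cdot,\cdot,u)$ and $\rho=Lan_j/m_j(u)$, and receive weight $m_j(u)\,du/L$. By (14), $\rho$ is a flow of probability densities.
- **Majority types**, indexed by $\Theta$. They have $q=k_0(y,x,\Theta(x))$ and $\rho=\rho_\Theta$ from Lemma 4 with $n=n_0$, which applies by (14) and (16). Their total weight is $m=1-L^{-1}\sum_j\int m_j\,du$.

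By (11), the density of $(Y_{X_z},X_z)$ under $Q_l$ is $\sum_{j\ge0}\int aS_j\,du=\int ak\,du=p$. Thus $D(Q_l)=0$.

*Part 3: The objective.* On $I_i$, write $k_j=\alpha k+(1-\alpha)q_i$ with $\alpha=A_1/(A_1+A_2)$. Lemma 3 gives $\int m_j\,du\le C_0$. Using (12), the groups contribute to $L\,E_{Q_l}f_i(Y_{x_i})$ as follows.

- The majority has $\alpha(x_i)=O(\tau/r)=O(L^{-2})$ and contributes at most $C_0\eta+o(1)$.
- A minority $j\ne i$ has $\alpha(x_i)=\eta$ and contributes at most $C_0\eta+o(1)$.
- Minority $i$ has $\alpha(x_i)\to1$ and contributes $\iint f_i\,k\,m_i\,du\,dy+o(1)$. By Lemma 3, this is at most $(1+\eta)\int f_i(e_{x_i}+\eta)\,dy+o(1)$.

Hence $L\,E_{Q_l}f\le\Gamma_*+C_0\eta$, which suffices because $\eta$ is arbitrary.

It remains to verify the conditions of Lemma 2. All initial densities are at most $CL$, so only the energies need to be bounded.

*Part 4: Second-stage energies.* Every row of the table satisfies $|A_1'|+|A_2'|\le CL^{5/4}A_1$. This is immediate in the first two rows. In the last row, $A_2'$ is bounded and vanishes unless $|t_i|\ge\delta/2$, where $A_1\ge c$. Moreover,
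$$
|A_1'|\le CL\big(|t_i|^{11}+\tau^2\big)\le CL\,\tau^{-1/12}\big(\tau+t_i^{12}\big),
$$
and $\tau^{-1/12}=L^{1/4}$.

Since $A_1+A_2\ge A_1/2$, we get $|\alpha'|\le CL^{5/4}\alpha$. Part 2 also gives $k_j\ge\frac13(\alpha k+|1-\alpha|q_i)$. Together with (12) and $|\Theta'|\le C$, this shows that every type satisfies
$$
|\partial_yq|\le CLq,\qquad\int_0^1|\partial_xq|\,dy\le CL^{5/4}\alpha\le CL^{5/4}\min_yq
$$
on the windows. By (9), $|b|\le CL^{5/4}$ there, and $|b|\le C$ elsewhere. The windows have length $O(1/L)$, so $\mathcal E_Y\le CL^{3/2}$.

*Part 5: First-stage energies of the minorities.* By (14), $\partial_z(an_j)$ integrates to zero over $x\in[0,1]$. Up to sign, its integral over $[0,x]$ can thus be computed on the side of $x$ away from $x_j$. By (16) and $|t_j|\le L$,
$$
\Big|\int_0^x\partial_z(an_j)\Big|\le C\Big(\frac{1+|t_j|}L\,e^{-2\theta_j|t_j|}+\tau^2\Big)\le Cn_j .
$$
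Formula (9) now gives $|b|\le\frac12\sigma|\partial_xn_j|/n_j+C$.

If $|x-x_j|\ge L^{-1/2}$, this is bounded, by the second part of (17) and $n_j\ge c\tau^2$. Otherwise $\sigma(x,z)=\sigma(x_j,z)+o(1)$, and the first part of (17) applies. In both cases,
$$
|b(x,z)|\le L\big(\sigma(x_j,z)\theta_j(u,z)+C_1\delta\big).
$$
By (13), $\mathcal E_X\le L^2\big((1+\eta)^{-1}+C_1\delta\big)^2$. We fix $\delta$ so small that the factor multiplying $L^2$ is below one.

*Part 6: First-stage energy of the majority.* The majority has to cross the windows quickly, so we use Lemma 1(iii) in place of a pointwise bound on the drift. Let $t=\min_j|t_j|$ and $\rho=\rho_\Theta$. Lemma 4, the table, and (15)–(17) give
$$
\rho\asymp\min(t^{12},1)+L^{-1},\qquad|\partial_z\rho|\le C,\qquad|\partial_x\rho|\le C+CL\,t^{11}e^{-ct}.
$$
Consequently $b^2\rho\le C\Omega$, where $\Omega(x)=L+L^2t^{10}e^{-ct}$.

We prove a Hardy-type inequality for $\Omega$. Fix $z$, and let $[x',x'']$ be one of the $J+1$ intervals into which the doses cut $[0,1]$. With all integrals taken over this interval, put
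$$
\bar\Omega=\frac{\int\Omega}{\int\rho}\le CL,\qquad\Lambda(x)=\int_{x'}^x(\Omega-\bar\Omega\rho).
$$
The function $\Lambda$ vanishes at both endpoints and satisfies $|\Lambda|\le CL$. Where $t\le1$, integrating from the nearest dose gives $|\Lambda|\le C(1+Lt^{11})$. Therefore $\Lambda^2/\rho\le C(\Omega+L^2\rho)$ throughout the interval.

For $\phi\in C^1$ and any $K>0$, integration by parts gives
$$
\int\Omega\phi^2=\bar\Omega\int\rho\phi^2-2\int\Lambda\phi\phi'\le CL\int\rho\phi^2+K\int\rho\phi'^2+\frac CK\int(\Omega+L^2\rho)\phi^2,
$$
with $C$ independent of $K$. For $K\ge2C$, we absorb the $\Omega$-term on the left and sum over the intervals:
$$
\int_0^1b^2\phi^2\rho\le CK\int_0^1\sigma^2\phi'^2\rho+C\Big(L+\frac{L^2}K\Big)\int_0^1\phi^2\rho .
$$

For a large fixed $K$, this is the hypothesis of Lemma 1(iii) with $K_0=L^2/4$ and a constant $K_1$. Hence $Q_\rho(\mathcal E_X>L^2/2)\le l^{-1/(4K_1)}$. By Lemma 2, $Q_l$ is reachable. ∎

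### A.4 Proofs of Theorem 1 and Corollary 1

**Lemma 5.** *If $Q_l$ is reachable, there is $\gamma'>0$ such that the following hold.*

*(i) Some law $Q_l'$ with $dQ_l'/dP_0\le l$ is within $l^{-\gamma'}$ of $Q_l$ in total variation.*

*(ii) With probability tending to one, some law $\hat P$ on $\{w_1,\dots,w_l\}$ satisfies*
$$
\sup_z\|E_{\hat P}T_z-E_{Q_l}T_z\|+|E_{\hat P}f-E_{Q_l}f|\le l^{-\gamma'}.
$$

*Proof.* Let $Q_l'$ have $P_0$-density $h_l$ proportional to $\min(dQ_l/dP_0,\,l^{1-\gamma})\,1_{\mathcal H_l}$. Applying (4) to the set $\{dQ_l/dP_0>l^{1-\gamma}\}$ shows that the truncation removes mass at most $l^{-\gamma}$. The indicator removes at most $l^{-1-\gamma}$. Hence $h_l\le2l^{1-\gamma}$, and (i) follows.

For any map $T$ from $\mathcal W$ into the unit ball of a Hilbert space,
$$
E\Big\|\frac1l\sum_ih_l(w_i)T(w_i)-E_{Q_l'}T\Big\|^2\le\frac{E_{P_0}h_l^2}l\le2l^{-\gamma}.
$$
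The error thus exceeds $l^{-\gamma/4}$ with probability at most $2l^{-\gamma/2}$. Apply this to the constant $1$, to a multiple of $f$, and to $T_z$ for $z$ on a grid of mesh $l^{-\gamma/4}$. All these bounds hold together with probability $1-O(l^{-\gamma/4})$.

Let $\hat P$ give $w_i$ a weight proportional to $h_l(w_i)$. Both $\hat P$ and $Q_l'$ are concentrated on $\mathcal H_l$. By (6), the bound extends from the grid to all $z$ at a cost $O((\log l)^{2/3}l^{-\gamma/72})$. ∎

*Proof of Theorem 1.* With probability at least $1-l^{-\gamma}$, all draws lie in $\mathcal G_l$. Part (i) then follows from Proposition 1.

For part (ii), apply Lemma 5(ii) to the laws of Proposition 2. The resulting $\hat P$ satisfies $D(\hat P)\le l^{-2\gamma'}\le\varepsilon_l$ and $L\,E_{\hat P}f\le\Gamma_*+\eta+o(1)$. Together with part (i), this gives the limit. ∎

*Proof of Corollary 1.* Take $P_0=R$ with $\sigma=\varsigma=1$, and apply Proposition 2 to $f$ and to $-f$. This yields laws that generate $p$ and have effects arbitrarily close to $\underline f$ and $\overline f$. Their mixtures attain every value in between. All these laws are absolutely continuous with respect to $R$, so their paths are Hölder continuous of every order below $1/2$. ∎

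### A.5 Proof of Proposition 3

Choose $\nu\in(1,2)$ with $3\nu>2s$, and an integer $\ell\geq1$ with $\nu(1+1/\ell)<2$. Put $d=L^{-\nu}$. Take $a,k$ from Lemma 3, and $\Theta,\rho_\Theta$ from Lemma 4 with $n\equiv1$.

Let $q_j$ now be a fixed smooth probability density supported where $f_j=0$. Choose a smooth compactly supported $\chi$ with $\int\chi=0$, such that $\chi(t)=1-t^{2\ell}$ near zero and $\chi(t)<1$ for $t\neq0$. Spread its negative part so widely that $-\chi(t)q_j\le k/2$ everywhere.

Let $Q_l$ be the mixture over $\Theta$ of the types with first-stage flow $\rho_\Theta$ and second-stage flow
$$
q(y,x)=k(y,\Theta(x))+(1-d)\sum_j\chi\Big(\frac{x-x_j}d\Big)\big\{q_j(y)-k(y,\Theta(x))\big\}.
$$

Near $x_j$, put $\alpha=1-(1-d)\chi((x-x_j)/d)$. Then $q\ge\alpha k/2$, $\alpha\ge d$, $|\partial_yq|\le C$, and $|\alpha'|\le Cd^{-1-1/(2\ell)}\alpha$. By (9), $|b|\le Cd^{-1-1/(2\ell)}$ for $x$ in a set of length $O(d)$, and $|b|\le C$ elsewhere. Hence $\mathcal E_Y\le Cd^{-1-1/\ell}=o(L^2)$. Also $\mathcal E_X\le C$, so $Q_l$ is reachable by Lemma 2.

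Since $\alpha(x_j)=d$, we have $E_{Q_l}f\le Cd=o(1/L)$. By (11), the density generated by $Q_l$ differs from $p$ by
$$
(1-d)\sum_j\chi\Big(\frac{x-x_j}d\Big)\Big\{q_j(y)\int p(y',x|z)\,dy'-p(y,x|z)\Big\}.
$$
The expression in braces is Lipschitz in $x$, and $\int\chi=0$. The error in the distribution function is therefore $O(d)$ within distance $O(d)$ of the doses, and $O(d^2)$ elsewhere. Thus $D(Q_l)=O(d^3)=o(\varepsilon_l)$. Lemma 5(ii) completes the proof. ∎

### A.6 Proof of Proposition 4

(i) The set $\mathcal G_l$ is a product, so it contains all $l^2$ combinations whenever it contains the sample. Proposition 1 still applies. Adding paths can only lower the minimum.

(ii) With probability tending to one, all draws lie in $\mathcal H_l$. Interpolation then moves each path by at most $2^{-\kappa_l/3}\log l$. As in (6), it moves each $T_z$ by at most $3(\log l)^{4/3}2^{-\kappa_l/9}=o(\varepsilon_l)$ in squared norm. It leaves $f$ unchanged, since the doses are eventually grid points. The new value therefore lies between the values of (2) with tolerances $2\varepsilon_l$ and $\varepsilon_l/2$.

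(iii) The law $\hat P$ from the proof of Theorem 1 has $\lambda_lD(\hat P)=o(1/L)$. With probability tending to one, the penalized value is thus at most $(\Gamma_*+2\eta)/L$. Since $f\ge0$, every minimizer $P$ then satisfies $D(P)\le C/(L\lambda_l)=o((\log l)^{-3})$. Proposition 1 gives the matching lower bound.

(iv) The upper bound follows from Proposition 2 and Lemma 5(i). Conversely, $dP/dP_0\le l$ implies $P(\mathcal G_l^c)\le l^{-\gamma}$. Conditioning $P$ on $\mathcal G_l$ changes $E_Pf$ and $\sqrt{D(P)}$ by $O(l^{-\gamma})$. Proposition 1, applied to the conditioned law, gives the lower bound. ∎
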